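\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newcommand{\mat}[1]{\ensuremath{\mathbf{#1}}}
\renewcommand{\vec}[1]{\ensuremath{\mathbf{#1}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Short Proof of the Capacity Region of the Linear Shift Deterministic Y-Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the linear shift deterministic Y-channel, three users exchange six private messages through a relay. Chaaban and Sezgin found its capacity region for full-duplex nodes and reciprocal links. We give a short, self-contained proof of their theorem. Achievability is shown with one explicit code and no case distinctions: each user writes its bits into a fixed pattern, and the relay permutes the bits it receives. The converse follows from one counting lemma, which yields all eight inequalities of the region.
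\end{abstract}

\section{Introduction}
The study of nodes that both send and receive goes back to Shannon's two-way channel \cite{Shannon}. When three such nodes are connected only through a relay, and each has a separate message for each of the others, the network is called the Y-channel \cite{LeeLimChun}.

The deterministic model of \cite{ADT} replaces Gaussian links by shifts of binary vectors. In this model, the capacity regions of the two-way relay channel \cite{AST} and of its multi-pair version \cite{AKSH} are achieved by letting opposite messages add up at the relay, which re-orders the sums and forwards them. The cut-set bounds are tight in these networks. Mokhtar et al.\ \cite{MMNE} studied a network in which they are not, and introduced one-sided genie bounds and detour schemes to treat it.

The capacity region of the reciprocal deterministic Y-channel is due to Chaaban and Sezgin \cite{CS11}. They apply a bi-directional, a cyclic, and a uni-directional strategy in turn, and keep track of the rates and levels left after each. The second stage has two cases and the third has six. Their converse, written out in \cite{CS13}, combines the cut-set bounds with two genie arguments. The shortest earlier proof that we know of is that of Zewail et al.\ \cite{ZMNE13a}, which also covers non-reciprocal links and messages to and from the relay (see \cite{ZNME13b} for four users). It uses an ordering scheme that works under two additional rate constraints. One then shows that at most one of these can fail, re-routes some bits through a third user if it does, and checks the constraints again for the modified rates.

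In this paper, we prove the theorem of \cite{CS11} without decomposing or modifying the rate tuple. A single formula, \eqref{Code}, gives the code for every integer tuple in the region. The messages between users 1 and 3 are aligned at the left end of a block, and those between users 2 and 3 at its right end. Bits that collide with an unrelated message of user 3 are repeated in a second block, where users 1 and 2 exchange their messages. Each repetition costs one position and each collision saves one. These terms cancel, and what remains are the sums that define the region.

Adding opposite messages and permuting them at the relay comes from \cite{AST,AKSH}, and repeating a bit to serve a cycle comes from \cite{CS11}. Our contribution is the layout, which makes it unnecessary to find the cycles or to treat them separately. Our converse is a counting form of the genie arguments in \cite{MMNE,CS13}, arranged like the acyclic subgraph bound of index coding \cite{BBJK}. No result of these papers is assumed.

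Section \ref{Model} fixes the model, Section \ref{UpperBounds} proves the converse, and Section \ref{Achievability} constructs the code. A summary follows in Section \ref{Summary}. Bold letters stand for vectors and matrices, calligraphic letters for sets, and $\vec{x}^n$ for $(\vec{x}_1,\dots,\vec{x}_n)$. We write $\oplus$ for addition over $\mathbb{F}_2$, and $\mathbb{N}$ includes zero.

\section{System Model}
\label{Model}
There are three users and a relay, all full-duplex, and the users hear only the relay. For distinct $j,k\in\{1,2,3\}$, user $j$ has a message $m_{jk}$ for user $k$. The six messages are independent, and $m_{jk}$ is uniform on a finite set $\mathcal{M}_{jk}$.

Let $\{j,k,l\}=\{1,2,3\}$. In a code of length $n$, the input $\vec{x}_{ji}$ of user $j$ at time $i$ is a function of $(m_{jk},m_{jl})$ and of its past outputs $\vec{y}_j^{i-1}$. The relay input $\vec{x}_{ri}$ is a function of the past relay outputs $\vec{y}_r^{i-1}$. At the end, user $j$ estimates $(m_{kj},m_{lj})$ from $(\vec{y}_j^n,m_{jk},m_{jl})$. We denote by $P_c$ the probability that all six estimates are correct.

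\begin{definition}
The tuple $\vec{R}=(R_{12},R_{13},R_{21},R_{23},R_{31},R_{32})$ is achievable if there are codes of lengths $n\to\infty$ with $P_c\to1$ and $\frac1n\log_2|\mathcal{M}_{jk}|\to R_{jk}$ for all $j\neq k$. The achievable tuples form the capacity region $\mathcal{C}$.
\end{definition}

\subsection{The linear shift deterministic Y-channel}
The link between user $j$ and the relay has the same gain $n_j\in\mathbb{N}$ in both directions. We label the users so that $n_1\geq n_2\geq n_3$, and call the channel DYC$(n_1,n_2,n_3)$. All signals lie in $\mathbb{F}_2^q$ with $q=n_1$, and
\begin{align}
\vec{y}_{ri}=\bigoplus_{j=1}^3\mat{S}^{q-n_j}\vec{x}_{ji},\qquad
\vec{y}_{ji}=\mat{S}^{q-n_j}\vec{x}_{ri},
\end{align}
where $\mat{S}$ shifts a vector down by one entry. Number the entries of $\vec{y}_{ri}$ from the bottom and those of $\vec{x}_{ri}$ from the top, and call them uplink and downlink levels. Then user $j$ can add arbitrary bits to uplink levels $1,\dots,n_j$, and it observes downlink levels $1,\dots,n_j$. It has no access to the other levels.

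\section{Upper bounds}
\label{UpperBounds}
Let $\overline{\mathcal{C}}$ be the set of all $\vec{R}\in\mathbb{R}_+^6$ with
\begin{align}
\label{U3}
R_{31}+R_{32}&\leq n_3,\\
\label{D3}
R_{13}+R_{23}&\leq n_3,\\
\label{U2}
R_{21}+R_{31}+\max\{R_{23},R_{32}\}&\leq n_2,\\
\label{D2}
R_{12}+R_{13}+\max\{R_{23},R_{32}\}&\leq n_2,\\
\label{A1}
R_{12}+R_{31}+R_{32}&\leq n_1,\\
\label{B1}
R_{21}+R_{13}+R_{23}&\leq n_1.
\end{align}
Expanding the two maxima gives the eight inequalities of \cite{CS11}.

View $m_{jk}$ as an arc $jk$ from its sender $j$ to its receiver $k$. A set of messages is \emph{acyclic} if the users can be ordered so that each of these messages goes from an earlier user to a later one.

\begin{lemma}
\label{Count}
Let $\mathcal{A}$ be a non-empty acyclic set of messages. Let $n_{\rm tx}$ be the largest gain among its senders, and $n_{\rm rx}$ the largest gain among its receivers. Every code of length $n$ satisfies
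\begin{align}
\label{CountEq}
P_c\prod_{jk\in\mathcal{A}}|\mathcal{M}_{jk}|\leq 2^{n\min\{n_{\rm tx},n_{\rm rx}\}}.
\end{align}
\end{lemma}
\begin{proof}
Fix the messages outside $\mathcal{A}$ so that the conditional probability of correct decoding is at least $P_c$. Call a value of the messages in $\mathcal{A}$ \emph{good} if all users then decode correctly. The number of good values is at least the left side of \eqref{CountEq}.

A good value is determined by the output sequences of the receivers of $\mathcal{A}$. To recover it, run their decoders from the last user in the order to the first. Each decoder needs the two outgoing messages of its user, and each of these is either fixed or has already been decoded by a later user.

It remains to count the possible outputs of the receivers. They depend only on levels $1,\dots,n_{\rm rx}$ of $\vec{x}_r^n$, so there are at most $2^{nn_{\rm rx}}$ possibilities. For the other bound, let $\vec{z}_i$ be the total contribution of the senders of $\mathcal{A}$ to $\vec{y}_{ri}$. It vanishes above level $n_{\rm tx}$, so $\vec{z}^n$ takes at most $2^{nn_{\rm tx}}$ values. Now $\vec{y}_r^{i-1}$ determines all outputs of the users up to time $i$. It therefore determines the input at time $i$ of every non-sender, since both messages of such a user are fixed. Together with $\vec{z}_i$, this gives $\vec{y}_{ri}$. By induction, $\vec{z}^n$ determines $\vec{y}_r^n$, and hence all outputs.
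\end{proof}

\begin{theorem}
\label{OB}
For every DYC$(n_1,n_2,n_3)$, we have $\mathcal{C}\subseteq\overline{\mathcal{C}}$.
\end{theorem}
\begin{proof}
By Lemma \ref{Count}, an achievable tuple satisfies $\sum_{jk\in\mathcal{A}}R_{jk}\leq\min\{n_{\rm tx},n_{\rm rx}\}$. The messages in each of the eight inequalities form an acyclic set. Indeed, each triple consists of both messages of one user and one message between the other two, and each pair is contained in such a triple. The senders in \eqref{U3} and the receivers in \eqref{D3} consist of user 3 alone. The senders in \eqref{U2} and the receivers in \eqref{D2} are users 2 and 3. For \eqref{A1} and \eqref{B1}, all gains are at most $n_1$.
\end{proof}

\section{Achievability}
\label{Achievability}
First let $\vec{R}\in\mathbb{N}^6\cap\overline{\mathcal{C}}$, and let the messages be words $\vec{m}_{jk}$ of $R_{jk}$ bits. Each user $j$ will form a word $\vec{w}_j$ of $n_1$ bits and decode from some positions of
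$$\vec{w}=\vec{w}_1\oplus\vec{w}_2\oplus\vec{w}_3.$$
We define these words, show how to decode, and then assign the positions to levels.

\subsection{Encoding}
Split the $n_1$ positions into a left block of length
$$s=n_1-\max\{R_{12},R_{21}\}$$
and a right block of length $n_1-s$. All six sums of three rates in \eqref{U2}--\eqref{B1} are at most $n_1$. Four of them give
\begin{align}
\label{Fit}
R_{31}+R_{32}\leq s,\qquad R_{13}+R_{23}\leq s.
\end{align}
The users form the words
\begin{align}
\label{Code}
\begin{array}{r@{\;=\;(\,}l@{\;}c@{\;}r@{\;\,}|@{\;\,}c@{\,)}}
\vec{w}_1&\vec{m}_{13},&\vec{0}&&\vec{m}_{12},\ \vec{p}_1,\ \vec{0}\\
\vec{w}_2&&\vec{0},&\vec{m}_{23}&\vec{m}_{21},\ \vec{p}_2,\ \vec{0}\\
\vec{w}_3&\vec{m}_{31},&\vec{0},&\vec{m}_{32}&\vec{0}
\end{array}
\end{align}
where the bar separates the blocks, each $\vec{0}$ is a possibly empty padding, and $\vec{p}_1,\vec{p}_2$ are defined next.

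Let $\mathcal{I}_{jk}$ be the set of positions of $\vec{m}_{jk}$ in the left block. Thus $\mathcal{I}_{13},\mathcal{I}_{31}$ are initial segments of this block, and $\mathcal{I}_{23},\mathcal{I}_{32}$ are final segments. By \eqref{Fit}, these segments fit, and
\begin{align}
\label{Disjoint}
\mathcal{I}_{31}\cap\mathcal{I}_{32}=\emptyset,\qquad \mathcal{I}_{13}\cap\mathcal{I}_{23}=\emptyset.
\end{align}
The word $\vec{p}_1$ repeats the bits of $\vec{m}_{13}$ that lie in $\mathcal{I}_{13}\cap\mathcal{I}_{32}$, and $\vec{p}_2$ repeats the bits of $\vec{m}_{23}$ that lie in $\mathcal{I}_{23}\cap\mathcal{I}_{31}$. Their lengths are
\begin{align*}
\ell_1&=\max\{0,R_{13}+R_{32}-s\},\\
\ell_2&=\max\{0,R_{23}+R_{31}-s\}.
\end{align*}
The two remaining sums are $R_{12}+R_{13}+R_{32}\leq n_1$ and $R_{21}+R_{23}+R_{31}\leq n_1$. With $R_{12},R_{21}\leq n_1-s$, they give
$$R_{12}+\ell_1\leq n_1-s,\qquad R_{21}+\ell_2\leq n_1-s.$$
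So $(\vec{m}_{12},\vec{p}_1)$ and $(\vec{m}_{21},\vec{p}_2)$ fit in the right block. Call their sets of positions $\mathcal{J}_1$ and $\mathcal{J}_2$.

\subsection{Decoding}
\label{Decoding}
User $j$ reads $\vec{w}$ on a set of positions $\mathcal{D}_j$, and cancels its own word $\vec{w}_j$ there.
\begin{itemize}
\item User 3 reads $\mathcal{D}_3=\mathcal{I}_{13}\cup\mathcal{I}_{23}$. By \eqref{Disjoint}, it finds $\vec{m}_{13}$ on the first set and $\vec{m}_{23}$ on the second.
\item User 2 reads $\mathcal{D}_2=\mathcal{J}_1\cup\mathcal{I}_{32}$. On $\mathcal{J}_1$ it finds $(\vec{m}_{12},\vec{p}_1)$. On $\mathcal{I}_{32}$ it finds $\vec{m}_{32}$, with $\vec{p}_1$ added on $\mathcal{I}_{13}\cap\mathcal{I}_{32}$. It removes $\vec{p}_1$.
\item User 1 reads $\mathcal{D}_1=\mathcal{J}_2\cup\mathcal{I}_{31}$. On $\mathcal{J}_2$ it finds $(\vec{m}_{21},\vec{p}_2)$. On $\mathcal{I}_{31}$ it finds $\vec{m}_{31}$, with $\vec{p}_2$ added on $\mathcal{I}_{23}\cap\mathcal{I}_{31}$. It removes $\vec{p}_2$.
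\end{itemize}

\subsection{Assignment of levels}
\label{Levels}
User 1 has access to all $n_1$ levels, so only users 2 and 3 need attention. They write on the positions $\mathcal{W}_2=\mathcal{J}_2\cup\mathcal{I}_{23}$ and $\mathcal{W}_3=\mathcal{I}_{31}\cup\mathcal{I}_{32}$. By \eqref{U3} and \eqref{D3},
$$|\mathcal{W}_3|\leq n_3,\qquad|\mathcal{D}_3|\leq n_3.$$
The set $\mathcal{I}_{23}\cup\mathcal{I}_{32}$ has $c=\max\{R_{23},R_{32}\}$ positions. By \eqref{Disjoint}, it shares exactly $\ell_2$ of them with $\mathcal{I}_{31}$ and exactly $\ell_1$ with $\mathcal{I}_{13}$. Counting the left and right blocks separately, we get
\begin{align*}
|\mathcal{W}_2\cup\mathcal{W}_3|&=(R_{31}+c-\ell_2)+(R_{21}+\ell_2)\stackrel{\eqref{U2}}{\leq}n_2,\\
|\mathcal{D}_2\cup\mathcal{D}_3|&=(R_{13}+c-\ell_1)+(R_{12}+\ell_1)\stackrel{\eqref{D2}}{\leq}n_2.
\end{align*}
For the uplink, assign levels $1,2,\dots,n_1$ to the positions, taking $\mathcal{W}_3$ first, then $\mathcal{W}_2\setminus\mathcal{W}_3$, and then the rest. For the downlink, do the same with $\mathcal{D}_3$ and $\mathcal{D}_2$. By the counts above, all positions that user $j$ writes or reads get levels at most $n_j$. This leads to the next result.

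\begin{theorem}
\label{IB}
Let $\vec{R}\in\mathbb{N}^6\cap\overline{\mathcal{C}}$. One use of the uplink, followed by one use of the downlink, delivers $R_{jk}$ bits from user $j$ to user $k$ for all $j\neq k$ without error.
\end{theorem}
\begin{proof}
User $j$ sends $\vec{w}_j$ on the uplink levels of Section \ref{Levels}, so the relay receives $\vec{w}$ in the uplink order. The relay transmits $\vec{w}$ in the downlink order. User $j$ then observes $\vec{w}$ on $\mathcal{D}_j$ and decodes as in Section \ref{Decoding}.
\end{proof}

As an illustration, take the example $\vec{R}=(0,2,2,1,0,2)$ over a DYC$(5,4,3)$ from \cite{CS13}. Write $\vec{m}_{13}=(\alpha_1,\alpha_2)$, $\vec{m}_{21}=(\beta_1,\beta_2)$, $\vec{m}_{23}=\gamma$, and $\vec{m}_{32}=(\delta_1,\delta_2)$. Then $s=3$, $\vec{p}_1=\alpha_2$, $\vec{p}_2$ is empty, and
$$\vec{w}=(\alpha_1,\ \alpha_2\oplus\delta_1,\ \gamma\oplus\delta_2\mid\alpha_2\oplus\beta_1,\ \beta_2).$$
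The positions are ordered $2,3,4,5,1$ in the uplink and $1,2,3,4,5$ in the downlink. These five combinations are the ones obtained in \cite{CS13} from three separate strategies.

It remains to allow real rates and to account for the delay at the relay. As in \cite{AKSH,CS11}, we group channel uses into blocks.

\begin{theorem}[Chaaban and Sezgin \cite{CS11}]
For all integers $n_1\geq n_2\geq n_3\geq0$, the capacity region of the reciprocal full-duplex DYC$(n_1,n_2,n_3)$ is $\mathcal{C}=\overline{\mathcal{C}}$.
\end{theorem}
\begin{proof}
In view of Theorem \ref{OB}, we only need to achieve a given $\vec{R}\in\overline{\mathcal{C}}$. In $L$ consecutive channel uses, the users have access to nested sets of $Ln_1$, $Ln_2$, and $Ln_3$ levels in each direction. Such a block is thus one use of a DYC$(Ln_1,Ln_2,Ln_3)$. The integers $\lfloor LR_{jk}\rfloor$ satisfy \eqref{U3}--\eqref{B1} for these gains, so Theorem \ref{IB} applies to them.

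Given $n$, let $L=\lfloor\sqrt n\rfloor$ and divide the first $L^2$ channel uses into $L$ blocks. The users send new bits in each of the first $L-1$ blocks, and the relay forwards them in the following block. This code is causal and has no errors, and its rates $(L-1)\lfloor LR_{jk}\rfloor/n$ tend to $R_{jk}$.
\end{proof}

Lemma \ref{Count} also gives a strong converse: if the rates of a sequence of codes tend to a point outside $\overline{\mathcal{C}}$, then \eqref{CountEq} forces $P_c$ to zero exponentially in $n$.

\section{Summary}
\label{Summary}
We gave a short proof of the capacity region of the reciprocal full-duplex linear shift deterministic Y-channel. All the upper bounds come from counting the outputs that an acyclic set of messages can produce. All integer tuples in the region are achieved by the layout \eqref{Code} and a permutation at the relay, and real tuples follow by rounding. The inequalities of the region guarantee that the layout fits into $n_1$ positions and that the two weaker users can reach the positions they need.

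\end{document}
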